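# A Short Proof of a Corrected Privacy Guarantee for Employer-Employee Statistics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Statistics on jobs must protect both workers and the establishments that employ them. Haney et al. (SIGMOD 2017) introduced $(\alpha,\epsilon)$-ER-EE privacy for this purpose. Their main theorem asserts that it limits an attacker's log Bayes factor to $\epsilon$ for a worker's record, an establishment's size, and the composition of its workforce.

That statement is false as printed. We prove the strongest correct form of it, using one involution for all three requirements. For attackers who treat workers as independent and establishment sizes as uncorrelated, the loss is at most $2\epsilon$. For these attackers the original bound $\epsilon$ holds for the presence of a job and for sizes one neighbor step apart. When only workers are assumed independent, the worst-case size and shape losses grow linearly with the gap between the two counts compared. Each bound is attained, given enough workers, establishments and attribute values. The proof is elementary and self-contained.

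**Keywords:** Pufferfish privacy, employer-employee data, coupling

## 1. INTRODUCTION

A table of linked employer-employee (ER-EE) data records who works where. Haney, Machanavajjhala, Abowd, Graham, Kutzbach and Vilhuber [5] formalized three things that a release from such a table should hide: the record of an *employee*, the precise *size* of an establishment, and the precise composition, or *shape*, of its workforce. These requirements quantify over the beliefs of attackers, which makes them hard to check directly. Theorem 7.1 of [5] asserts that all three follow, with the same $\epsilon$, from a condition on neighboring tables called $(\alpha,\epsilon)$-ER-EE privacy. This theorem connects the algorithms of that paper to its confidentiality goals.

The difficulty is that a secret such as "this establishment has $x$ workers" does not determine a table. It determines a distribution over tables, in which the workers are no longer independent. Two questions arise:

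- Is there one simple way to compare these distributions for all three requirements?
- What privacy loss does the comparison give?

This paper makes the following contributions.

(i) We compare the distributions by a single exchange argument (Lemma 4.2). Draw one table under each secret, set aside a few workers who account for the difference in counts, and swap everyone else between the two tables. The swap preserves probability.

(ii) We deduce the guarantee by counting neighbor steps (Theorem 4.1). It covers every algorithm, prior and secret pair in the original theorem, with the constants of Table 1.

(iii) We show that these constants are optimal (Theorem 5.2). Several of them exceed the published constant. **We therefore do not prove Theorem 7.1 of [5] as printed: it has a counterexample with twelve workers** (Sec. 5). We obtain the published constant in exactly those cases of Table 1 in which it is true.

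The only earlier proof we know is the original one. It gives a separate argument for each requirement, over fourteen displayed formulas, and its size and shape arguments both contain invalid steps. Our proof rests on one formula and needs no induction, log-concavity or stochastic domination theorem. The coupling extends one of Broman et al. [2], using a random pairing found in [1, 7]. Appendix A gives the details of this credit, and Appendix B contains the proofs.

## 2. PRELIMINARIES

**Worlds and Tables.** Fix $\alpha,\epsilon>0$ and finite sets $U$ of workers, $\mathcal E$ of establishments, and $\mathcal A$ of attribute values. A *world* $X$ gives each worker $w$ a value $X_w\in(\mathcal E\cup\{\perp\})\times\mathcal A$, where $\perp$ means that $w$ has no job. The *table* of $X$ is the set of records $(w,X_w)$ of the workers who have jobs. An algorithm $\mathcal M$ sees only the table, and we write its output as $\mathcal M(X)$.

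We write $|e|$ for the number of workers at establishment $e$. For $P\subseteq\mathcal A$, we write $|e_P|$ for the number of them whose attributes lie in $P$.

**Comparing Outputs.** For distributions $\mu$ and $\nu$, let $\Delta(\mu,\nu)$ be the least $\lambda\ge0$ such that

$$e^{-\lambda}\nu(S)\le\mu(S)\le e^{\lambda}\nu(S)\quad\text{for every event }S, \tag{1}$$

or $\infty$ if there is none. We apply $\Delta$ to random variables through their laws.

## 3. PRIVACY REQUIREMENTS

**Attackers.** An attacker has a product prior $\theta(X)=\prod_w\pi_w(X_w)$. Let $\Theta$ be the set of all such priors. This is the formula given in [5, Sec. 4.2], but the surrounding text also excludes correlations between employers. We cover both readings. Let $\Theta_0\subseteq\Theta$ consist of the priors under which the sizes of distinct establishments are uncorrelated. For $e\ne f$,

$$\operatorname{Cov}(|e|,|f|)=-\sum_w\Pr[w\text{ is at }e]\,\Pr[w\text{ is at }f].$$

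So $\theta\in\Theta_0$ exactly when each worker has at most one possible employer. Both classes allow uncertainty about attributes.

**Secrets.** The following restates Definitions 4.1–4.3 of [5]. We omit comparisons of a secret with itself, and we write the shape fractions as $x/z$ and $y/z$.

**DEFINITION 3.1 (SECRET PAIRS).** *A secret pair is a pair of events $(s,t)$ of one of three kinds. Each kind has an associated count $N$.*

- *Employee: $s=\{X_w=a\}$ and $t=\{X_w=b\}$, with $a\ne b$. Here $N$ is the indicator of $X_w=b$.*
- *Size: $s=\{|e|=x\}$ and $t=\{|e|=y\}$, with $x<y\le\lceil(1+\alpha)x\rceil$. Here $N=|e|$.*
- *Shape: $s=\{|e_P|=x,\ |e|=z\}$ and $t=\{|e_P|=y,\ |e|=z\}$, with $0<x<y\le\min(z,(1+\alpha)x)$. Here $N=|e_P|$.*

*The gap $d$ is the increase in $N$ from $s$ to $t$. It is $1$ for an employee pair and $y-x$ otherwise.*

**DEFINITION 3.2 (PRIVACY LOSS).** *Suppose $\theta(s),\theta(t)>0$. The loss of $\mathcal M$ on $(s,t)$ against $\theta$ is $\Delta(\mathcal M(X),\mathcal M(Y))$, where $X\sim\theta(\cdot\mid s)$ and $Y\sim\theta(\cdot\mid t)$.*

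By Bayes' rule, this is the largest change in the attacker's log odds between $s$ and $t$. Each requirement of [5] asks that the loss be at most $\epsilon$ for all pairs of one kind and all attackers.

## 4. FORMAL PRIVACY GUARANTEE

### 4.1 The Guarantee for Employer-Employee Data

**DEFINITION 4.1 (ER-EE PRIVACY [5]).** *Two tables are strong $\alpha$-neighbors if they differ at just one establishment, and its two sets of records $E,E'$ satisfy*

$$E\subseteq E',\qquad |E'|\le\max\big((1+\alpha)|E|,\ |E|+1\big).$$

*An algorithm is $(\alpha,\epsilon)$-ER-EE private if $\Delta(\mathcal M(D),\mathcal M(D'))\le\epsilon$ for all such neighbors $D,D'$.*

A *step* passes from a table to a neighbor, in either direction. Inserting or deleting one record is always a step. Let $\operatorname{dist}(X,Z)$ be the least number of steps between the tables of $X$ and $Z$. Multiplying the inequalities (1) along a path shows that a private algorithm satisfies

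$$\Delta(\mathcal M(X),\mathcal M(Z))\le\epsilon\cdot\operatorname{dist}(X,Z). \tag{2}$$

**THEOREM 4.1.** *Let $\mathcal M$ be $(\alpha,\epsilon)$-ER-EE private. Its loss on a secret pair with gap $d$, against a prior in $\Theta_0$ or $\Theta$, is at most $k\epsilon$, where $k$ is given by Table 1.*

| Row | Secret pair | $\Theta_0$ | $\Theta$ |
|---|---|---|---|
| 1 | Employee: a job versus no job | $1$ | $1$ |
| 2 | Employee: two different job records | $2$ | $2$ |
| 3 | Size: $y\le\max((1+\alpha)x,\ x+1)$ | $1$ | $1+d$ |
| 4 | Size: $y=\lceil(1+\alpha)x\rceil$, when not in row 3 | $2$ | $2+d$ |
| 5 | Shape | $2$ | $2+2d$ |

**Table 1: The factor $k$. Theorem 7.1 of [5] asserts $k=1$ throughout. An employee pair in which neither value is a job has loss $0$.**

In particular, $(\alpha,\epsilon/2)$-ER-EE privacy gives all three requirements at level $\epsilon$ against $\Theta_0$.

### 4.2 Privacy Semantics

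The theorem holds because one secret can be turned into the other without disturbing most workers.

**DEFINITION 4.2 (MOVE).** *A move for $(s,t)$ takes a world $X\in s$ to a world $Z\in t$ as follows, leaving all other workers unchanged.*

- *Employee: the value of $w$ changes from $a$ to $b$.*
- *Size: $d$ workers who were not at $e$ join $e$.*
- *Shape: $d$ replacements occur, on disjoint sets of workers. In a replacement, either one worker stays at $e$ and changes attributes from outside $P$ to inside $P$, or one worker outside $P$ leaves $e$ and another joins $e$ with attributes in $P$.*

*A worker who joins or leaves $e$ may change attributes in doing so.*

**LEMMA 4.2 (EXCHANGE).** *Let $\theta\in\Theta$, and let $(s,t)$ be a secret pair with $\theta(s),\theta(t)>0$. There are jointly distributed worlds $X\sim\theta(\cdot\mid s)$ and $Z\sim\theta(\cdot\mid t)$ such that $X\to Z$ is always a move.*

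## 5. LIMITS OF THE GUARANTEE

This section explains why the constants differ from the published ones. The proof of Theorem 4.1 does not use it.

**A counterexample.** Take $\alpha=0.1$. Ten women are known to work at $e$. A man $u$ and a woman $v$ each work at $e$ with probability $1/2$, independently, and otherwise have no job. This prior lies in $\Theta_0$. Consider the shape pair with $z=11$, $x=10$ and $y=11$, where $P$ is the property of being a woman. Secret $s$ says that $u$ is at $e$ and $v$ is not. Secret $t$ says the reverse. Put

$$g=\mathbf 1[u\text{ is not at }e]+\mathbf 1[v\text{ is at }e].$$

A step cannot both add workers to $e$ and remove workers from it, so it changes $g$ by at most $1$. The algorithm that outputs $1$ with probability $\frac12e^{-\epsilon g}$, and $0$ otherwise, is therefore $(\alpha,\epsilon)$-ER-EE private; see (4) below. But $g=0$ under $s$ and $g=2$ under $t$. Output $1$ has Bayes factor $e^{2\epsilon}$, which contradicts the published theorem under either reading of its attacker class.

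More generally, moves determine the worst-case loss of every algorithm.

**THEOREM 5.1.** *For any algorithm $\mathcal M$ and any secret pair of nonempty events, the largest loss against $\Theta$ equals the maximum of $\Delta(\mathcal M(X),\mathcal M(Z))$ over moves $X\to Z$. The same holds for $\Theta_0$, using only moves in which nobody passes from one establishment to another.*

So the conclusion of the published theorem holds against $\Theta$ if and only if $\Delta\le\epsilon$ across every move.

**THEOREM 5.2.** *Fix $\alpha,\epsilon>0$, an entry $k$ of Table 1, and any counts $x,y,z$ allowed in its row. Given enough workers and establishments and at least two attribute values, some $(\alpha,\epsilon)$-ER-EE private algorithm has loss exactly $k\epsilon$ on such a pair, against a prior in that column's class.*

For example, with $\alpha=0.1$, the loss between sizes $1000$ and $1100$ can be $101\epsilon$ against $\Theta$. The extra hundred workers may come from a hundred other establishments, each of which leaks evidence of a departure. These are worst cases over all private algorithms, and a particular algorithm may do better.

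## 6. CONCLUSIONS

One exchange argument reduces the employee, size and shape requirements to comparisons between two fixed tables. Counting the steps between those tables gives the exact worst-case guarantee of ER-EE privacy. Against attackers with independent workers and uncorrelated employers, halving the privacy parameter recovers the published conclusion. Against all product priors, an algorithm must also hide groups of workers moving between establishments.

## 7. REFERENCES

[1] J. van den Berg and J. Jonasson. A BK inequality for randomly drawn subsets of fixed size. arXiv:1105.3862, 2011.

[2] E. Broman, T. van de Brug, W. Kager, and R. Meester. Stochastic domination and weak convergence of conditioned Bernoulli random vectors. arXiv:1109.5845, 2011.

[3] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

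[4] B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 36:272–279, 1965.

[5] S. Haney, A. Machanavajjhala, J. M. Abowd, M. Graham, M. Kutzbach, and L. Vilhuber. Utility cost of formal privacy for releasing national employer-employee statistics. In *SIGMOD*, 2017.

[6] J. Jonasson and O. Nerman. On maximum entropy πps-sampling with fixed sample size. Technical report, Chalmers University of Technology, 1996.

[7] J. Kahn and M. Neiman. Conditional negative association for competing urns. arXiv:1001.0610, 2010.

[8] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[9] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM Transactions on Database Systems*, 39(1), 2014.

[10] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

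[11] K. Webb, P. Protivash, J. Durrell, A. Slavković, D. Kifer, and D. Toth. Statistics-friendly confidentiality protection for establishment data, with applications to the QCEW. *Proceedings on Privacy Enhancing Technologies*, 2026(3):646–687.

## APPENDIX

## A. RELATED WORK

**The original proof:** Equation numbers in this paragraph refer to [5]. In the size argument, Equation (20) counts each workforce of size $y$ once for each of its subsets of size $x$. After correcting for this, Equation (22) would say that deleting uniformly chosen workers turns the law given $|e|=y$ into the law given $|e|=x$. This fails for unequal priors. Take three workers with odds $1,1,2$ of being at $e$. Given $|e|=1$, the third is the sole employee with probability $1/2$. After a uniform deletion from the law given $|e|=2$, that probability is $2/5$. In the shape argument, Equations (26) and (27) compare the two secrets with a common third event. Such comparisons give $e^{2\epsilon}$, rather than the $e^\epsilon$ claimed in (28). We know of no published correction.

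**Couplings of conditioned product measures:** Independent Bernoulli variables conditioned on their sum increase stochastically with that sum [4, 6]. The closest work to ours is Lemma 2.2 of Broman et al. [2]. Their transition probabilities amount to drawing an independent set with one more element, and adding a uniformly chosen new element from it. This is our coupling for size pairs with Bernoulli values and $d=1$, and their change of summation variable corresponds to our involution. Pairing coordinates at random to preserve a count is used by van den Berg and Jonasson [1, Sec. 2.3] and by Kahn and Neiman [7, Sec. 4].

Lemma 4.2 combines these two ideas. It treats any gap in one stroke. It also treats shape, where two counts are fixed and one worker may contribute to either, so that the Bernoulli statement does not directly apply. None of these results is assumed in our proof.

**Semantics of privacy definitions:** The secret-pair framework, and the argument for a single record under independence, are due to Kifer and Machanavajjhala [9]. They also showed that correlations can defeat guarantees based on neighbors [8], and the last column of Table 1 is an instance of this. Song et al. [10] bound Pufferfish loss by coupling the conditional laws. Inequality (2) and the use of distances to construct private algorithms are standard in metric privacy [3]. Webb et al. [11] give a more recent definition for establishment data, with semantics based on hypothesis tests.

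## B. PROOFS

**PROOF OF LEMMA 4.2.** Draw $X\sim\theta(\cdot\mid s)$ and $Y\sim\theta(\cdot\mid t)$ independently.

*Form blocks.* For an employee or size pair, each worker is a block, and we set $m=0$. For a shape pair, $e$ has the same size in both worlds. So the workers at $e$ only in $X$, and those at $e$ only in $Y$, form two sets of the same size $m$. Match them by a uniformly random bijection. The blocks are then the matched pairs and the remaining single workers. Call the partition $\Pi$.

*Set $d$ blocks aside.* In each world, each block contributes $0$ or $1$ to $N$. A block *rises* if it contributes $0$ in $X$ and $1$ in $Y$, and *falls* in the opposite case. If $r$ blocks fall, then $r+d$ rise. Choose $d$ rising blocks uniformly, and let $I$ be their union. The outcome $(X,Y,\Pi,I)$ has probability

$$\frac{\theta(X)\,\theta(Y)}{\theta(s)\,\theta(t)\;m!\,\binom{r+d}{d}}. \tag{3}$$

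*Swap the rest.* Exchange the values of $X$ and $Y$ on all workers outside $I$, obtaining $X'$ and $Y'$. Outside $I$, exactly $r$ blocks rise and $r$ fall, so neither world's count $N$ changes. For an employee pair, $I=\{w\}$, so the values of $w$ are untouched. For a shape pair, each block has equally many workers at $e$ in the two worlds, so $|e|$ is unchanged. Hence $X'\in s$ and $Y'\in t$.

Each matched pair still has one worker at $e$ only in the first world and one only in the second. Outside $I$, rising and falling blocks have traded roles, and the blocks in $I$ still rise. Thus $\Pi$ and $I$ are valid choices for $(X',Y')$, with the same $m$ and $r$. The map

$$(X,Y,\Pi,I)\mapsto(X',Y',\Pi,I)$$

is therefore an involution on outcomes. It preserves (3), since $\theta(X')\theta(Y')=\theta(X)\theta(Y)$ for a product prior.

It follows that $Z=Y'$ has the same law as $Y$. This world agrees with $Y$ on the $d$ chosen rising blocks and with $X$ elsewhere, so $X\to Z$ is a move. □

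**PROOF OF THEOREM 4.1.** Take $(X,Z)$ from Lemma 4.2. It suffices to show that $\operatorname{dist}(X,Z)\le k$ for each pair of positive probability. By (2), the outputs on each such pair then satisfy (1) with $\lambda=k\epsilon$, and averaging over $(X,Z)$ gives the theorem.

*Employee.* Delete the old job of $w$, if any, and insert the new one, if any. Each operation is one step.

For the other pairs, first delete the jobs that changed workers hold outside $e$ in $X$. Then edit $e$. Finally, insert the jobs that changed workers hold outside $e$ in $Z$. The work outside $e$ takes at most $d$ steps for size and $2d$ for shape. It takes none if $\theta\in\Theta_0$, because each changed worker is at $e$ in $X$ or $Z$ and so has no other possible employer. It remains to count the steps at $e$.

*Size.* In row 3, inserting the $d$ records is one step. In row 4, we have $y-1<(1+\alpha)x$, so we insert $d-1$ records in one step and the last in another.

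*Shape.* Delete the $d$ replaced records, then insert the $d$ new ones. Both operations pass between nested sets of sizes $z-d$ and $z$. Since $x=y-d\le z-d$, we have $d\le\alpha x\le\alpha(z-d)$. So each operation is one step. □

**PROOF OF THEOREM 5.1.** For the upper bound, average (1) over the coupling of Lemma 4.2. Under $\Theta_0$, that coupling never takes a worker from one establishment to another.

For the lower bound, fix a move $X\to Z$. Let each worker's value be independently uniform on $\{X_w,Z_w\}$. This prior lies in $\Theta$, and it lies in $\Theta_0$ if nobody passes between establishments. Exactly $d$ workers have an uncertain contribution to $N$, and each contributes $0$ in $X$ and $1$ in $Z$. So $s$ forces all of them to take their values in $X$, and $t$ forces their values in $Z$. The only other uncertain workers are those who leave $e$ in a shape move. The condition $|e|=z$ then forces all of them to stay under $s$, and all to leave under $t$. The two conditional laws are thus the point masses at $X$ and $Z$, and the loss is $\Delta(\mathcal M(X),\mathcal M(Z))$. □

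**PROOF OF THEOREM 5.2.** Let $g\ge0$ be a function of the table that changes by at most $1$ in a step. Output $1$ with probability $\frac12e^{-\epsilon g}$, and $0$ otherwise. If $q\le p\le\frac12$ are the probabilities of output $1$ on two neighbors, then

$$1\le\frac{1-q}{1-p}=1+\frac{p-q}{1-p}\le1+\frac{p-q}{q}=\frac pq\le e^\epsilon. \tag{4}$$

So this algorithm is $(\alpha,\epsilon)$-ER-EE private. Given a move $X\to Z$, take $g=\operatorname{dist}(X,\cdot)$. Output $1$ shows that $\Delta(\mathcal M(X),\mathcal M(Z))\ge\epsilon\operatorname{dist}(X,Z)$. By Theorems 4.1 and 5.1, it remains to find a move of distance at least $k$ for each entry.

*Column $\Theta_0$.* Use a move that alters only the records at one establishment $e$. In row 2, change one employee's attributes. In the other rows, let workers join from, or leave to, having no job. The two tables differ, which settles rows 1 and 3. In rows 2 and 5, the two sets of records at $e$ are distinct and of equal size. In row 4, they violate the size bound of Definition 4.1. So in rows 2, 4 and 5, at least two steps must alter $e$.

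*Column $\Theta$.* Rows 1 and 2 are as before. In rows 3–5, give every worker who joins or leaves $e$ a separate other establishment to come from or go to. For shape, use only replacements with two workers. The records then differ at $d$ other establishments for size, and at $2d$ for shape. A step alters only one establishment, so each of these needs a step in addition to those needed at $e$. □
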